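# Superlinear convergence of regularized tensor-Newton methods at singular solutions of nonlinear least-squares problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The tensor-Newton method of Gould, Rees and Scott minimizes $\|r(x)\|$ over a convex set using quadratic Taylor models of the residuals and regularization of order $q$. Its step may be any approximate critical point that lowers a nonconvex model. We ask which orders make it converge superlinearly at singular zeros of $r$, whichever of these steps is taken. The answer is $4<q<6$. For these orders, convergence is superlinear at every 2-regular zero, and more generally wherever $\|r\|$ satisfies a Polyak–Łojasiewicz inequality. The Jacobian may have any rank, and the zero need not be isolated. Every other order fails at some 2-regular zero. We find the sharp convergence exponents, show that no weaker condition on the first two derivatives at the zero will do, and extend the theory to Taylor models of any degree. A variant combines superlinear convergence with $O(\epsilon^{-3/2})$ evaluation complexity.

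## 1 Introduction

Let $r:\mathbb R^n\to\mathbb R^m$ be smooth, with Jacobian $J$, and let $\mathcal C\subseteq\mathbb R^n$ be non-empty, closed and convex. We are concerned with minimizing
$$\Phi(x):=\tfrac12\|r(x)\|^2$$
over $\mathcal C$, near a point $x_*\in\mathcal C$ at which $r$ vanishes. Norms are Euclidean. Where $r\neq0$, we write $g_r:=J^Tr/\|r\|$ for the gradient of $\|r\|$.

Gould, Rees and Scott [8] replace each residual by its quadratic Taylor polynomial and add a term proportional to $\|s\|^q$ to the resulting sum of squares. They prove complexity bounds, and find that orders $q>3$ bring essentially no gain in them. Their local analysis covers one particular step, at a nondegenerate minimizer, for $2<q<3$. They identify the multiple minimizers of the model as the obstacle to going further.

One would expect the residual Hessians to matter most when $J(x_*)$ is singular, since Newton's method for $r(x)=0$ is then typically only linearly convergent [9]. We therefore ask: *for which $q$ does the tensor-Newton method converge superlinearly at singular zeros, regardless of the step that its inner solver returns?*

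The usual nondegeneracy condition for a singular zero goes back to Tret'yakov and Avakov (see [10]). Let $A=J(x_*)$, let $B$ be the second derivative of $r$ at $x_*$, and let $\Pi$ be the orthogonal projector onto $\ker A^T$. The zero is *2-regular* if
$$A+\Pi B[h,\cdot]\ \text{ is surjective for every } h\ne0 \text{ with } Ah=0 \text{ and } \Pi B[h,h]=0. \tag{1.1}$$
When $m\ge n$, this says that there is no such $h$. When $m<n$, several branches of solutions may meet at $x_*$.

For the unmodified method [8, Algorithm 2.1], we obtain the following worst-case behaviour at 2-regular zeros. The numbers are the best exponents $\alpha$ for which $\|r(x_{k+1})\|\le\kappa\|r(x_k)\|^\alpha$ holds uniformly near $x_*$.

| order | isolated zeros | all zeros |
|---|---|---|
| $2\le q<4$ | can be sublinear | can be sublinear |
| $q=4$ | can be linear | can be linear |
| $4<q<6$ | $\min\{\frac32,\frac{q-1}3\}$ | $\min\{\frac6q,\frac{4(q-1)}{3q}\}$ |
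| $q\ge6$ | $\frac32$ | can be linear |

Thus five is the only integer order that always works, and $q=11/2$ is optimal in both columns. Low orders make the steps too short. High orders let the iterates jump between branches of the solution set indefinitely.

The closest earlier work concerns the tensor methods of Schnabel and Frank [16]. Feng, Frank and Schnabel [7] obtain order $3/2$ over two or three steps for square systems whose Jacobian has rank $n-1$. Deflation and related constructions [11, 13] recover fast convergence by identifying the rank and solving a different system. Superlinear rates for Levenberg–Marquardt methods under Hölder error bounds [1] need an exponent above $1/2$, which excludes isolated singular zeros.

Among regularization methods, Nesterov and Polyak [15] obtain order $4/3$ for smooth functions satisfying the Polyak–Łojasiewicz inequality. Here $\|r\|$ is not smooth, and $\Phi$ does not satisfy that inequality. The results of [5, 17] for degenerate minimizers assume uniform convexity and a suitably selected model minimizer, and they need four derivatives when $\Phi$ grows quartically. Nabou and Necoara [14] derive Kurdyka–Łojasiewicz rates for Taylor models of the residuals, with a basic accuracy test that compares the step with the least value of the model over a ball. We need no convexity of $\Phi$, no rank decision and no choice among the critical points of the model.

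We state the method in §2 and prove superlinear convergence in §3. In §4 we characterize the Taylor polynomials that guarantee it. The negative results and the sharpness of the exponents are in §5, global properties are in §6, and conclusions are in §7.

## 2 The tensor-Newton method

Let $t(x,s)$ be the Taylor polynomial of degree $p\ge1$ of $r(x+s)$ about $x$. Given $q\ge2$ and $0\le a<2$, define
$$m(x,s):=\tfrac12\|t(x,s)\|^2,\qquad m^{\rm R}(x,s,\sigma):=m(x,s)+\frac\sigma q\|r(x)\|^a\|s\|^q,\qquad \beta:=\frac{2-a}q .$$
The method of [8] has $p=2$ and $a=0$. Residual-dependent weights are familiar from Levenberg–Marquardt methods [18], and we shall use them in §6.

Let $P_{\mathcal C}$ be the projection onto $\mathcal C$, and $N(z)$ the normal cone at $z\in\mathcal C$. We use two criticality measures,
$$\pi(z,g):=\|P_{\mathcal C}[z-g]-z\|\quad\text{and}\quad d(z,g):=\min_{w\in N(z)}\|g+w\| .$$
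They vanish together and are 1-Lipschitz in $g$. The second is positively homogeneous in $g$ and satisfies
$$g^T(z'-z)\ge-d(z,g)\|z'-z\|\quad\text{for all } z'\in\mathcal C. \tag{2.1}$$
We abbreviate $\pi_\Phi(x):=\pi(x,\nabla\Phi(x))$.

> **Algorithm 2.1: Regularized tensor-Newton method.**
>
> Choose $x_0\in\mathcal C$, $\sigma_0\ge\sigma_{\min}>0$, $\theta>0$, $0<\gamma_1<1<\gamma_2\le\gamma_3$ and $0<\eta_1\le\eta_2<1$. For $k=0,1,\dots$:
>
> 1. Stop if $\pi_\Phi(x_k)=0$.
> 2. Find any $s_k$ with $x_k+s_k\in\mathcal C$ such that
> $$m^{\rm R}(x_k,s_k,\sigma_k)<\Phi(x_k), \tag{2.2}$$
> $$\pi\big(x_k+s_k,\nabla_sm^{\rm R}(x_k,s_k,\sigma_k)\big)\le\theta\|r(x_k)\|^a\|s_k\|^{q-1}. \tag{2.3}$$
> 3. Let $\rho_k=[\Phi(x_k)-\Phi(x_k+s_k)]/[\Phi(x_k)-m(x_k,s_k)]$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
> 4. Pick $\sigma_{k+1}$ in $[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_2\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_2\sigma_k,\gamma_3\sigma_k]$ otherwise.

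We call the steps allowed by Step 2 *admissible*. An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. Stopping at a zero of $r$ counts as superlinear convergence.

When discussing a single iteration, we drop $k$ and write
$$R:=\|r(x)\|,\qquad R_+:=\|r(x+s)\|,\qquad \lambda:=\sigma R^a\|s\|^{q-1}.$$

**Lemma 2.1.** Every admissible step satisfies
$$\|t(x,s)\|\le R,\qquad \|s\|\le\Big(\frac q{2\sigma}\Big)^{1/q}R^\beta,\qquad \Phi(x)-m(x,s)>\frac{\lambda\|s\|}q, \tag{2.4}$$
$$\pi(x+s,\nabla_sm(x,s))\le(1+\theta/\sigma_{\min})\lambda . \tag{2.5}$$
If $R_+\le R$, then $\rho\ge1-R_+^2/R^2$.

**Proof.** The bounds (2.4) follow from (2.2). The gradient of the regularization term has norm $\lambda$, so (2.3) gives (2.5). Finally, the denominator of $\rho$ lies in $(0,\frac12R^2]$. □

## 3 Local convergence analysis

We use two assumptions. The second involves an exponent $\nu\ge1$.

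**AS.1** $x_*\in\mathcal C$, $r(x_*)=0$, and $r$ has a Lipschitz continuous $p$th derivative near $x_*$.

**AS.2** There are $\mu>0$ and $\zeta\in(0,1)$ such that
$$d(x,J(x)^Ty)\ge\mu\|r(x)\|^{1-1/\nu}$$
whenever $x\in\mathcal C$ is near $x_*$, $r(x)\ne0$, and $y$ is a unit vector within $\zeta$ of $r(x)/\|r(x)\|$.

By AS.1, there is an $L>0$ such that, for $x$ and $x+s$ near $x_*$,
$$\|r(x+s)-t(x,s)\|\le L\|s\|^{p+1},\qquad\|J(x+s)-\nabla_st(x,s)\|\le L\|s\|^p. \tag{3.1}$$
We take $L$ to be a local Lipschitz constant for $r$ and $J$ as well. In this section, $u\lesssim v$ means $u\le\kappa v$ for a constant $\kappa$ that is independent of the points, the step and $\sigma\ge\sigma_{\min}$.

Taking $y=r/\|r\|$ in AS.2 gives the Łojasiewicz inequality
$$d(x,g_r(x))\ge\mu\|r(x)\|^{1-1/\nu}\quad\text{for } x\in\mathcal C \text{ near } x_* \text{ with } r(x)\ne0. \tag{3.2}$$
For $\nu=2$, this is the Polyak–Łojasiewicz inequality for $\|r\|$, and we shall see that it then implies AS.2. We start with a standard argument in the manner of Ekeland [6].

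**Lemma 3.1.** Suppose that AS.1 and (3.2) hold, and let $f=\|r\|^{1/\nu}$. For $x\in\mathcal C$ near $x_*$ and small $\ell>0$, there is an $x'\in\mathcal C$ with
$$\|x'-x\|\le\ell\quad\text{and}\quad f(x')\le\max\{0,\,f(x)-\mu\ell/(2\nu)\}.$$
In particular, $r$ has a zero in $\mathcal C$ within distance $(2\nu/\mu)\|r(x)\|^{1/\nu}$ of $x$.

**Proof.** Let $x'$ minimize $f(x')+\frac\mu{2\nu}\|x'-x\|$ over the points of $\mathcal C$ within distance $\ell$ of $x$. The claim holds if $f(x')=0$ or $\|x'-x\|=\ell$. Otherwise first-order optimality gives $d(x',\nabla f(x'))\le\mu/(2\nu)$, whereas (3.2) gives $d(x',\nabla f(x'))\ge\mu/\nu$. For the last statement, take $\ell=2\nu f(x)/\mu$. □

**Lemma 3.2.** If AS.1 holds and (3.2) holds with $\nu=2$, then AS.2 holds with $\nu=2$ and a smaller $\mu$.

**Proof.** Fix $\tau=\min\{4/\mu,\mu/(16L)\}$ and $\zeta=\mu\tau/16$. Lemma 3.1 with $\ell=\tau R^{1/2}$ provides an $x'$ with $\|r(x')\|\le(1-\mu\tau/4)R$. For $y$ as in AS.2, (2.1) gives
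$$\|r(x')\|\ge y^Tr(x')\ge(1-\zeta)R-d(x,J(x)^Ty)\,\tau R^{1/2}-L\tau^2R .$$
Comparing the two bounds yields $d(x,J(x)^Ty)\ge\frac18\mu R^{1/2}$. □

The customary next step would be to compare $\nabla\Phi(x+s)$ with $\nabla_sm(x,s)$. That is too crude here. When $p=\nu=2$ and $J(x_*)\ne0$, their difference can be of order $\|s\|^3$. The step can be of order $R^{1/2}$ and $\nabla\Phi(x)$ of order $R^{3/2}$, so the error is as large as the gradient that we hope to reduce. Instead, we let the error in $t$ perturb only the direction $y$. This shows that every near-critical point of the model is a near-zero of $r$.

**Lemma 3.3.** Suppose that AS.1 and AS.2 hold with $\nu\le p+1$. Let $x$ and $x+s\in\mathcal C$ be near $x_*$, and put $\varpi=\pi(x+s,\nabla_sm(x,s))$. Then
$$\|r(x+s)\|\lesssim\|s\|^{p+1}+\varpi^{\nu/(2\nu-1)} .$$

**Proof.** Let $g=\nabla_sm(x,s)$, $z=P_{\mathcal C}[x+s-g]$ and $\hat s=z-x$. Then $\|\hat s-s\|=\varpi\le\|g\|$, which is small. Since $s-g-\hat s\in N(z)$, we have $d(z,g)\le\varpi$. As $\nabla_sm$ is locally Lipschitz in $s$, uniformly in $x$, it follows that
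$$d(z,\nabla_sm(x,\hat s))\lesssim\varpi. \tag{3.3}$$

Put $\hat R=\|r(z)\|$. We may assume that $\hat R,\varpi\le1$. Since $\|r(x+s)\|\le\hat R+L\varpi$, $\|\hat s\|\le\|s\|+\varpi$ and $\nu/(2\nu-1)\le1$, it suffices to prove
$$\hat R\lesssim\|\hat s\|^{p+1}+\varpi^{\nu/(2\nu-1)}. \tag{3.4}$$
This is clear if $\zeta\hat R\le2L\|\hat s\|^{p+1}$. Otherwise, by (3.1), $\hat t=t(x,\hat s)$ lies within $\zeta\hat R/2$ of $r(z)$. Hence $\|\hat t\|\ge\hat R/2$, and $y=\hat t/\|\hat t\|$ lies within $\zeta$ of $r(z)/\hat R$. Now $\nabla_st(x,\hat s)^Ty=\nabla_sm(x,\hat s)/\|\hat t\|$, so AS.2, (3.1) and (3.3) give
$$\mu\hat R^{1-1/\nu}\le d(z,J(z)^Ty)\lesssim\varpi/\hat R+\|\hat s\|^p .$$
Thus either $\hat R^{2-1/\nu}\lesssim\varpi$, or $\hat R^{p/(p+1)}\le\hat R^{1-1/\nu}\lesssim\|\hat s\|^p$. Each alternative implies (3.4). □

It remains to control the lengths of the steps. The next lemma shows what any such control yields. Its final part is the usual trapping argument for Łojasiewicz inequalities (see [2]).

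**Lemma 3.4.** Suppose that AS.1 and AS.2 hold. Suppose also that the steps taken from points near $x_*$ satisfy $\|s\|\lesssim R^b$, where $1/(p+1)<b\le1/\nu$. Then $x_*$ has a neighbourhood $\mathcal U$ with the following property. If $x_j\in\mathcal U$, all iterations $k\ge j$ are very successful, the iterates converge to a zero $\bar x$ of $r$, and
$$\|x_k-\bar x\|\le\kappa\|r(x_k)\|^b,\qquad\|r(x_{k+1})\|\le\kappa\|r(x_k)\|^{\alpha(b)}\quad(k\ge j), \tag{3.5}$$
where
$$\alpha(b):=\min\Big\{(p+1)b,\ \frac{\nu\,(a+(q-1)b)}{2\nu-1}\Big\}.$$
The constant $\kappa$ depends on $\sigma_j$ but not on $x_j$.

**Proof.** By Lemma 3.3 and (2.5),
$$R_+\lesssim\|s\|^{p+1}+\lambda^{\nu/(2\nu-1)}, \tag{3.6}$$
and here $\|s\|^{p+1}\lesssim R^{(p+1)b}=o(R)$. We claim that every iteration that starts near enough to $x_*$ is very successful and satisfies
$$\|s\|\le\kappa_1(R^b-R_+^b) \tag{3.7}$$
for a constant $\kappa_1$. If $R_+\le(1-\eta_2)^{1/2}R$, this follows from Lemma 2.1 and $\|s\|\lesssim R^b$.

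Otherwise (3.6) gives $\lambda\gtrsim R^{2-1/\nu}$. By (2.4) and (3.1),
$$\Phi(x)-m(x,s)\gtrsim R^{2-1/\nu}\|s\|,\qquad|\Phi(x+s)-m(x,s)|\lesssim R\|s\|^{p+1}.$$
Hence $|1-\rho|\lesssim R^{pb+1/\nu-1}\le R^{(p+1)b-1}$, and the iteration is very successful when $R$ is small. Consequently $R(R-R_+)\gtrsim R^{2-1/\nu}\|s\|$, and so
$$\|s\|\lesssim R^{b-1}(R-R_+)\le(R^b-R_+^b)/b$$
by concavity. This proves the claim.

By (3.7), the set $\mathcal U=\{x:\|x-x_*\|+\kappa_1\|r(x)\|^b<\delta\}$ is never left once entered, provided that $\delta$ is small. Moreover, the steps are summable. The algorithm can stop in $\mathcal U$ only at a zero, by (3.2). If it does not stop, then $s_k\to0$ and $\sigma_k\le\sigma_j$, so (3.6) gives $r(x_k)\to0$. The bounds (3.5) now follow by summing (3.7) and by substituting $\|s\|\lesssim R^b$ in (3.6). □

We can now give our two main convergence results. The first allows arbitrary admissible steps and arbitrary solution sets.

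**Theorem 3.5.** Suppose that AS.1 and AS.2 hold and that
$$\frac1{p+1}<\beta<\frac1\nu. \tag{3.8}$$
Then the conclusions of Lemma 3.4 hold for all admissible steps, with $b=\beta$ and exponent
$$\alpha=\min\Big\{(p+1)\beta,\ \frac{2-\beta}{2-1/\nu}\Big\}>1 .$$

**Proof.** Use (2.4) in Lemma 3.4, and note that $a+(q-1)\beta=2-\beta$. □

When $a=0$, condition (3.8) reads $2\nu<q<2p+2$. The second result improves the exponent.

**Theorem 3.6.** Suppose that AS.1 and AS.2 hold, $\nu<p+1$ and $\beta<1/\nu$. Suppose also that either

(i) $x_*$ is an isolated zero of $r$ in $\mathcal C$, or

(ii) $\beta>1/(p+1)$ and the steps minimize $m^{\rm R}$ globally subject to $x+s\in\mathcal C$.

Then the conclusions of Lemma 3.4 hold with $b=1/\nu$ and exponent
$$\alpha_*=\min\Big\{\frac{p+1}\nu,\ \frac{a\nu+q-1}{2\nu-1}\Big\}>1.$$
In case (i) with $a=0$, the iterates themselves converge with Q-order at least $\alpha_*$.

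**Proof.** We must show that $\|s\|\lesssim R^{1/\nu}$. In case (i), Lemma 3.1 gives $\|z-x_*\|\lesssim\|r(z)\|^{1/\nu}$ for feasible $z$ near $x_*$. The step is small by (2.4), and
$$\|s\|\lesssim R^{1/\nu}+R_+^{1/\nu}\lesssim R^{1/\nu}+\|s\|^{(p+1)/\nu}.$$
The last term may be absorbed, because $(p+1)/\nu>1$. If $a=0$ and $\sigma$ is bounded, (3.6) also gives $\|x+s-x_*\|=O(\|s\|^{\alpha_*})$. Hence eventually $\|s\|\le2\|x-x_*\|$, which proves the final assertion.

In case (ii), compare $s$ with the step to the zero provided by Lemma 3.1. Using (3.1), we find that
$$R^a\|s\|^q\lesssim R^{(2p+2)/\nu}+R^{a+q/\nu}.$$
The second term dominates, since $a\nu+q\le a(p+1)+q<2p+2$. □

For $p=\nu=2$ and $a=0$, these are the exponents in the table of §1. If instead $J(x_*)$ has full column rank, taking $z'=x_*$ in (2.1) verifies AS.2 with $\nu=1$. For $q>2$, every choice of admissible steps in the method of [8] then gives Q-order at least $\min\{3,q-1\}$.

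### 3.1 Over-parameterized factorizations

The assumptions cover some very degenerate solution sets. Let $r(X)=F(XX^T)$, where $X$ is unconstrained and has $l$ columns, $F$ is smooth, and $F(M_*)=0$ for $M_*=X_*X_*^T$. The rank of $M_*$ may be less than $l$. Assume that $\|F'(M_*)E\|\gtrsim\|E\|$ for symmetric $E$ of rank at most $2l$.

For $X$ near $X_*$, put $E=XX^T-M_*$, so that $\|r(X)\|$ and $\|E\|$ are comparable. Orthogonal transformations on the left and right give $M_*=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ positive definite, and put $X$ in the block form below, with $X_1$ square and $X_1^{-1}$ bounded. Define $D$ by
$$X=\begin{pmatrix}X_1&0\\X_2&X_3\end{pmatrix},\qquad D=\begin{pmatrix}\frac12E_{11}X_1^{-T}&0\\X_2&\frac12X_3\end{pmatrix}.$$
The blocks of $E$ show that $\|X_2\|\lesssim\|E\|$ and $\|X_3\|^2\lesssim\|E\|$. Therefore $\|D\|\lesssim\|E\|^{1/2}$ and $XD^T+DX^T=E+O(\|E\|^2)$. It follows that $J(X)D=r(X)+O(\|r(X)\|^2)$, and so $\|g_r\|\gtrsim\|r\|^{1/2}$. By Lemma 3.2, Theorem 3.5 applies with $\nu=2$.

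## 4 Taylor polynomials that guarantee superlinear convergence

We now ask when convergence can be inferred from the first $p$ derivatives of $r$ at the zero. Take $x_*=0$, and suppose that $\mathcal C$ is semialgebraic. Let $T$ be a polynomial map of degree at most $p$ with $T(0)=0$. A *realization* of $T$ is a map that satisfies AS.1 and has Taylor polynomial $T$ at $0$. Consider the condition that, for some $c>0$,
$$K(x):=\|T(x)\|+\|x\|\min_{\|y\|=1}d(x,T'(x)^Ty)\ \ge\ c\|x\|^\nu\quad\text{for } x\in\mathcal C\text{ near }0. \tag{4.1}$$
Without constraints, conditions of this kind were introduced by Kuo [12] to decide whether a jet determines the topology of its zero set.

We need a constrained, vector-valued form of the Bochnak–Łojasiewicz inequality [4]. The proof uses the curve selection lemma [3]: a point in the closure of a semialgebraic set is the initial point of an analytic arc that otherwise lies in the set.

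**Lemma 4.1.** For all $x\in\mathcal C$ near $0$, and all unit vectors $y$ with $y^TT(x)\ge\frac12\|T(x)\|$,
$$\|x\|\,d(x,T'(x)^Ty)\ge\tfrac14\|T(x)\|.$$

**Proof.** The pairs $(x,y)$ that violate the inequality form a semialgebraic set, on which $T(x)\ne0$. If the lemma fails, this set contains an analytic arc $(x(\tau),y(\tau))$, $\tau>0$, with $x(0)=0$. Let $i$ and $j$ be the orders of vanishing of $x(\tau)$ and $T(x(\tau))$, so that $j\ge i\ge1$. Then
$$\tau\|\dot x\|=(i+o(1))\|x\|,\qquad\tau T'(x)\dot x=jT(x)+o(\|T(x)\|).$$
Applying (2.1) with $z'=x(\tau')$, and letting $\tau'$ increase to $\tau$, gives $y^TT'(x)\dot x\le d(x,T'(x)^Ty)\|\dot x\|$. Hence $j/2\le i/4$, which is impossible. □

**Lemma 4.2.** If (4.1) holds with $1\le\nu<p+1$, then every realization of $T$ satisfies AS.2 with the same $\nu$.

**Proof.** Take $\zeta=1/4$. By (3.1), $r-T=o(\|x\|^\nu)$ and $J-T'=o(\|x\|^{\nu-1})$.

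Suppose first that $\|T(x)\|\le\frac c2\|x\|^\nu$. Then $\|r(x)\|\le c\|x\|^\nu$, and (4.1) gives, for every unit vector $y$,
$$d(x,J(x)^Ty)\ge\tfrac c4\|x\|^{\nu-1}\gtrsim\|r(x)\|^{1-1/\nu}.$$
Otherwise $r(x)-T(x)=o(\|T(x)\|)$, so each $y$ allowed in AS.2 satisfies the hypothesis of Lemma 4.1. Therefore
$$d(x,J(x)^Ty)\ge\frac{\|T(x)\|}{8\|x\|}\gtrsim\|T(x)\|^{1-1/\nu}\gtrsim\|r(x)\|^{1-1/\nu}.\qquad\square$$

**Theorem 4.3.** The following statements are equivalent.

(i) Condition (4.1) holds for some $1\le\nu<p+1$.

(ii) There is an order $q$ such that, for every realization of $T$, Algorithm 2.1 with $a=0$ converges superlinearly to a zero from all feasible points near $0$, whichever admissible steps are taken.

(iii) No realization of $T$ has critical points of $\Phi$ in $\mathcal C$ that have nonzero residual and accumulate at $0$.

**Proof.** Lemma 4.2 and Theorem 3.5 show that (i) implies (ii). The algorithm stops at any critical point, so (ii) implies (iii).

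Suppose that (i) fails. The infimum of $K$ over $\{x\in\mathcal C:\|x\|=\tau\}$ is a semialgebraic function of $\tau$. As $\tau\downarrow0$, it is therefore either zero or asymptotic to a multiple of a power of $\tau$, and so it must be $O(\tau^{p+1})$. Hence, for $\tau_j=4^{-j}$ and all large $j$, there are points $z_j\in\mathcal C$, unit vectors $y_j$ and normals $w_j\in N(z_j)$ with
$$\|z_j\|=\tau_j,\qquad T(z_j)=O(\tau_j^{p+1}),\qquad v_j:=T'(z_j)^Ty_j+w_j=O(\tau_j^p).$$
Let $\chi$ be smooth, equal to one near $0$, and supported in the ball of radius $1/2$. Define
$$r(x)=T(x)+\sum_j\chi\Big(\frac{x-z_j}{\tau_j}\Big)\big[\tau_j^{p+1}y_j-T(z_j)-y_jv_j^T(x-z_j)\big].$$
The summands have disjoint supports, and their $i$th derivatives are $O(\tau_j^{p+1-i})$ for $0\le i\le p+1$. Thus $r$ is a realization of $T$. But $r(z_j)=\tau_j^{p+1}y_j\ne0$ and $J(z_j)^Ty_j=-w_j$, so (iii) fails. □

In other words, a Taylor polynomial that guarantees convergence to a zero at all guarantees superlinear convergence.

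Condition (4.1) holds in particular if $\|r(x)\|\gtrsim\|x\|^\nu$ on $\mathcal C$ with $\nu<p+1$. At such an isolated zero, $\lfloor\nu\rfloor$ derivatives therefore suffice for superlinear convergence, although $\Phi$ may grow only like $\|x\|^{2\nu}$. For the tensor-Newton method, the criterion is explicit.

**Corollary 4.4.** If $p=2$ and $\mathcal C=\mathbb R^n$, the statements of Theorem 4.3 hold if and only if the zero is 2-regular. In that case one may take $\nu=2$ and any $q\in(4,6)$.

**Proof.** Here $T(x)=Ax+\frac12B[x,x]$. Condition (1.1) fails exactly when there are unit vectors $h$ and $y$ with
$$Ah=0,\qquad\Pi B[h,h]=0,\qquad A^Ty=0,\qquad y^TB[h,v]=0\ \text{ for all } v\in\ker A. \tag{4.2}$$

If (4.1) fails for $\nu=2$, there are $\tau_j\downarrow0$ and unit vectors $h_j\to h$ and $y_j\to y$ such that
$$T(\tau_jh_j)=o(\tau_j^2),\qquad A^Ty_j+\tau_jB[h_j,\cdot]^Ty_j=o(\tau_j).$$
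These give $Ah=0$ and $A^Ty=0$. Applying $\Pi$ to the first relation, and multiplying the second by $v^T$, gives the rest of (4.2).

Conversely, if (4.2) holds, we can solve $Au=-\frac12B[h,h]$ and $A^Tw=-B[h,\cdot]^Ty$. Along $x=\tau h+\tau^2u$ we have $T(x)=O(\tau^3)$ and $T'(x)^T(y+\tau w)=O(\tau^2)$. Thus $K(x)=O(\|x\|^3)$, and (i) fails. □

## 5 Sharpness of the results

Throughout this section $p=2$, $a=0$ and $\mathcal C=\mathbb R^n$. The remaining algorithmic parameters are arbitrary but fixed, and constants may depend on $\sigma_0$.

**Theorem 5.1.** Each of the following occurs for a polynomial residual with a 2-regular zero at the origin, from starting points arbitrarily close to it.

(a) If $q<4$, convergence is sublinear for all admissible steps. If $q=4$, it is only linear for globally optimal steps.

(b) If $q>4$, the zero is isolated and globally optimal steps give order exactly $\min\{3/2,(q-1)/3\}$.

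(c) If $q\ge6$, there is a run in which every step is a strict local minimizer of $m^{\rm R}$, every iteration is very successful, and convergence is only linear.

(d) If $4<q<6$, there are admissible steps with $R_+\gtrsim R^\alpha$, where $\alpha=\min\{6/q,\,4(q-1)/(3q)\}$.

Consequently, the method converges superlinearly near every 2-regular zero, for all admissible steps, if and only if $4<q<6$.

**Proof.** (a) Take $r(x)=x^2$. If $q<4$, (2.4) gives $|s|\lesssim|x|^{4/q}=o(|x|)$. If $q=4$ and $x>0$, the optimal point $z=x+s$ solves $2z^3=\sigma(x-z)^3$. Hence $z/x$ is bounded away from zero.

(b) Take $r(x)=x^2-x^3$ and a small $x>0$. In terms of $z=x+s$,
$$t=(1-3x)z^2+3x^2z-x^3,$$
which has a positive root $z_0\sim x^{3/2}$. Points $z<z_0$ give a larger value of $m^{\rm R}$ than $z_0$ does, and points $z>x$ a larger value than $x$ does. So the optimal $z$ lies in $[z_0,x]$, where $0\le t\le2z^2$ and $0\le t'\le3z$. Stationarity now gives $6z^3\ge\sigma(x-z)^{q-1}$. Thus $z\gtrsim\max\{x^{3/2},x^{(q-1)/3}\}$, which matches Theorem 3.6.

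(c) Choose $c\in(0,\frac12]$ with $64c^6\sigma_0<1$ and $16c^6\le1-\eta_2$. Let $\phi\in(0,\pi/4)$ satisfy $\cos2\phi=c$. For $x=(u,v)$, define
$$Q(x)=v^2\cos^2\phi-u^2\sin^2\phi,\qquad r(x)=Q(x)+v^3 .$$
The origin is 2-regular, as $Q$ is nondegenerate. The zero lines of $Q$ have directions $e_\pm=(\cos\phi,\pm\sin\phi)$, with $e_+^Te_-=c$.

We first construct, for any $q>5$, a step that jumps from one line to the other. Write $x=\delta e$ with $\|e\|=1$, and put $s=\delta w$ and $\varepsilon=\sigma\delta^{q-4}$, where $\sigma\le\sigma_0$. Then
$$\delta^{-4}m^{\rm R}=\tfrac12\tilde t(w)^2+\frac\varepsilon q\|w\|^q,\qquad\tilde t(w):=Q(e+w)+\delta\big[(e+w)_2^3-w_2^3\big].$$
The critical points are the solutions of
$$\tilde t(w)=\varepsilon y,\qquad y\nabla\tilde t(w)+\|w\|^{q-2}w=0 . \tag{5.1}$$
For $\delta=\varepsilon=0$ and $e=e_+$, one solution has $w=w^0:=ce_--e_+$. Indeed, $w^0$ and $\nabla Q(ce_-)\ne0$ are both orthogonal to $e_-$.

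Let $W$ be the Jacobian in $w$ of the second equation in (5.1). At this solution $e_-^TWe_-=\|w^0\|^{q-2}>0$, because $Q(e_-)=0$. Hence the Jacobian of (5.1) in $(w,y)$ is nonsingular, and the solution continues to nearby $(e,\delta,\varepsilon)$. For small $\varepsilon>0$, the Hessian $\nabla\tilde t\,\nabla\tilde t^T+\varepsilon W$ is positive definite, so we have a strict local minimizer.

At this minimizer $t(x,s)=O(\delta^{q-2})$, and therefore
$$r(x+s)=\delta^3(w_2^3+o(1)). \tag{5.2}$$
Note that $\omega:=|w_2^0|=(1+c)\sin\phi\ge2^{-1/2}$ and $\|w^0\|<1$. Since $Q(e+w)=O(\delta+\varepsilon)$, the direction of $x+s$ tends to $e_-$ as $\delta\to0$, uniformly for $e$ near $e_+$. The same construction applies with $e_+$ and $e_-$ exchanged.

Now let $q\ge6$, and consider
$$\mathcal W=\Big\{\delta e:\ 0<\delta\le\bar\delta,\ \ \|e\|=1,\ \ \min_\pm\|e-e_\pm\|\le\Delta,\ \ |r(\delta e)|\ge\tfrac12(\omega\delta/c)^3\Big\}.$$
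Choose $\Delta$, and then $\bar\delta$, small. For $x\in\mathcal W$, the ratios $\|x+s\|/\delta$ and $|r(x+s)|/\delta^3$ are then as close as we wish to $c$ and $\omega^3$. Hence $x+s\in\mathcal W$ and $R_+\le4c^3R$. Moreover,
$$m^{\rm R}(x,s,\sigma)\le\sigma_0\delta^6<\frac{\delta^6}{64c^6}\le\Phi(x).$$
So the step is admissible. The iteration is very successful by Lemma 2.1, and $\sigma$ does not increase. The set $\mathcal W$ contains $\delta e$ for all small $\delta$ whenever $0<\|e-e_+\|\le\Delta$. Starting there, the iterates remain in $\mathcal W$, with
$$\|x_{k+1}\|/\|x_k\|\to c\quad\text{and}\quad|r(x_{k+1})|/|r(x_k)|\to c^3.$$

(d) We use the same residual, with $\sigma=\sigma_0$. Since $Q$ changes sign at $e_+$, the intermediate value theorem gives points $x=\delta e$, with $e\to e_+$ as $\delta\to0$, at which $r(x)=\sigma^{1/2}\delta^{q/2}$. Thus $\Phi(x)=\frac12\sigma\delta^q$.

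If $11/2\le q<6$, take the jump constructed above. It has $m^{\rm R}\le(\sigma/q+o(1))\delta^q$, so it is admissible. By (5.2), $R_+\gtrsim\delta^3\gtrsim R^{6/q}$.

If $4<q<11/2$, write $x+s=\tau h$ with $\tau=\delta^{(q-1)/3}$. Then $\tau=o(\delta)$ and $\delta^3=o(\tau^2)$, so the polynomial $\tau^{-2}t$ in $h$ tends to $Q(h)$. The equation $\tau^{-3}\nabla_sm^{\rm R}=0$ therefore tends, locally in $C^1$, to
$$Q(h)\nabla Q(h)=\sigma e_+ .$$
The solution $h^0$ of $\nabla Q(h^0)=e_+$ has $Q(h^0)=\frac14(\tan^2\phi-\cot^2\phi)\ne0$. Hence a multiple of $h^0$ solves the limiting equation. The Jacobian determinant there is $3Q(h)^2\det\nabla^2Q\ne0$, so the solution persists for small $\delta$. The resulting step has
$$m^{\rm R}=O(\tau^4)+(\sigma/q+o(1))\delta^q<\Phi(x),$$
since $\tau^4=o(\delta^q)$. It is therefore admissible, and $R_+\gtrsim\tau^2\gtrsim R^{4(q-1)/(3q)}$.

The final assertion follows from (a), (c) and Corollary 4.4. □

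Local results for Levenberg–Marquardt methods are usually stated under an error bound rather than a gradient inequality. Our last example shows that a Hölder error bound cannot replace AS.2, even for an inner solver that descends continuously from $s=0$.

**Theorem 5.2.** Let $q=5$ and $r(u,v)=(v(v-u^2),\,v^2/10)$, so that $\|r(x)\|\ge\frac1{10}\operatorname{dist}(x,r^{-1}(0))^2$. Near the origin, globally optimal steps converge with exponent at least $5/4$. Suppose instead that each step minimizes $m^{\rm R}$ over the connected component of $\{s:m^{\rm R}(x,s,\sigma)\le\Phi(x)\}$ that contains $0$. Then, from $x_0=(u_0,u_0^2)$ with $u_0>0$ small, convergence is sublinear.

**Proof.** Comparison with the step $(0,-v)$ shows that, for $\sigma\le\sigma_0$, a globally optimal step has $\|s\|\lesssim|v|$ and $\|t\|\lesssim|v|^{5/2}$. Hence $R_+\lesssim R^{5/4}$, and the first claim follows by induction using Lemma 2.1.

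For the second, put $\xi=v/u^2$. Then $\|r\|=u^4\varphi(\xi)$, where $\varphi(\xi)=|\xi|\sqrt{(\xi-1)^2+1/100}$. We have $\varphi(\frac12)>\frac14$, and $\varphi\ge\frac1{20}$ for $\xi\ge\frac12$. The only critical point of $\varphi$ with $\xi\ge\frac12$ and $\varphi\le\frac15$ is $\xi_*=(3+\sqrt{0.92})/4$, and $\varphi(\xi_*)\le\frac1{10}$.

Suppose inductively that $u>0$ is small, $\xi>\frac12$, $\varphi(\xi)\le\frac18$ and $\sigma\le\sigma_0$. A subscript $+$ denotes values at $x+s$. Throughout the level set, $\|s\|\lesssim u^{8/5}$ and $R_+\le R+O(u^{24/5})$. Thus $u_+=(1+o(1))u$ and $\varphi(\xi_+)\le\frac18+o(1)$. Connectedness then gives $\xi_+>\frac12$.

The identity $u\,\partial_ur+2v\,\partial_vr=4r$ shows that $x$ is not critical. So the step is interior to the level set, and $\|\nabla_sm\|=\lambda$. With $w=(1,2v_+/u_+)$, the same identity gives
$$w^T\nabla_sm=4r_+^Tt/u_++O(u^4\|s\|^2)\gtrsim u^7 .$$
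Hence $\lambda\gtrsim u^7$. By (2.4), $|1-\rho|\lesssim u^4\|s\|^2/\lambda\lesssim u^{1/5}$, and the iteration is very successful.

Since $\|J(x+s)\|\lesssim u^2$, we also have
$$u_+^6\,|\varphi\varphi'(\xi_+)|=|\partial_v\Phi(x+s)|\lesssim\|s\|^4+u^2\|s\|^3+u^4\|s\|^2=o(u^6).$$
Therefore $\xi_+=\xi_*+o(1)$. Also $u_+$ remains small, because $u_+^4\le20\|r(x_0)\|$. This completes the induction.

Each iteration lowers $\Phi$ by at least a multiple of $\lambda\|s\|\gtrsim u^{35/4}$, so $u_k\to0$. Finally, $u_{k+1}/u_k\to1$ and $\xi_k\to\xi_*$ give $\|r(x_{k+1})\|/\|r(x_k)\|\to1$. □

## 6 Global convergence and evaluation complexity

The global analysis of Algorithm 2.1 in [8] is restricted to $q\le3$; higher orders are handled there by a second algorithm with different tests. We show that the fast local behaviour is compatible with global guarantees. Let $p=2$, and assume the following.

**AS.3** The first two derivatives of $r$ are bounded, and the second is Lipschitz continuous, uniformly on the segments $[x_k,x_k+s_k]$.

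The bounds (3.1) then hold for every step. Moreover $R\le\|r(x_0)\|$, and the steps are bounded by (2.4).

**Theorem 6.1.** Suppose that AS.3 holds and $a=0$. For every $q\ge2$, either Algorithm 2.1 stops or $\liminf_{k\to\infty}\pi_\Phi(x_k)=0$.

**Proof.** Suppose that $\pi_\Phi(x_k)\ge\epsilon>0$ for all $k$. We have $\|\nabla_sm(x,s)-\nabla\Phi(x)\|\lesssim\|s\|$, so (2.5) and the non-expansiveness of $P_{\mathcal C}$ give
$$\epsilon\lesssim\|s\|+\lambda. \tag{6.1}$$
If $\sigma$ is large, then $\|s\|$ is small by (2.4), and so $\lambda\gtrsim\epsilon$. In that case $|1-\rho|\lesssim\|s\|^2/\epsilon$, and the iteration is very successful. Hence $\{\sigma_k\}$ is bounded, and infinitely many iterations are successful. By (6.1), their steps are bounded away from zero, and by (2.4) so are their decreases in $\Phi$. This contradicts $\Phi\ge0$. □

To retain the best complexity bound of [8], we keep $q=3$ and use the exponent $a$. For $p=\nu=2$, condition (3.8) then becomes $\frac12<a<1$.

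**Theorem 6.2.** Suppose that AS.3 holds, $q=3$ and $\frac12<a<1$. For tolerances in $(0,1)$, Algorithm 2.1 needs $O(\epsilon^{-3/2})$ evaluations to reach $\pi_\Phi(x_k)\le\epsilon$, and $O(\epsilon_d^{-3/2}+\log\epsilon_p^{-1})$ evaluations to reach
$$\|r(x_k)\|\le\epsilon_p\quad\text{or}\quad\pi_\Phi(x_k)\le\epsilon_d\|r(x_k)\|.$$
If a limit point of the iterates satisfies AS.1 and (3.2) with $\nu=2$, the whole sequence converges to it, and the residuals converge superlinearly.

**Proof.** By (2.4), $\|s\|^3\lesssim R^{2-a}\lesssim R$. Hence $|\Phi(x+s)-m(x,s)|\lesssim R\|s\|^3$ and $|1-\rho|\lesssim1/\sigma$. Thus $\{\sigma_k\}$ is bounded. By Step 4, the number of unsuccessful iterations is then at most a constant plus a constant multiple of the number of successful ones, so it suffices to count the latter.

We have
$$\nabla\Phi(x+s)-\nabla_sm=J(x+s)^T(r(x+s)-t)+(J(x+s)-\nabla_st)^Tt .$$
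Together with (2.5) and (3.1), this gives $\pi_+:=\pi_\Phi(x+s)\lesssim\|s\|^3+R^a\|s\|^2$. A successful iteration therefore has
$$R(R-R_+)\gtrsim R^a\|s\|^3\gtrsim\min\{R^a\pi_+,\ R^{-a/2}\pi_+^{3/2}\}. \tag{6.2}$$
If $\pi_+>\epsilon$, it follows that $R-R_+\gtrsim\epsilon^{3/2}$. This proves the first bound.

For the second, at most $O(1+\log\epsilon_p^{-1})$ iterations before termination halve $R$. Any other successful iteration that does not lead to termination has $\pi_+>\epsilon_dR/2$. Since $1+a\ge(3-a)/2$, (6.2) and concavity give
$$R^{1-a}-R_+^{1-a}\ge(1-a)R^{-a}(R-R_+)\gtrsim\epsilon_d^{3/2},$$
so there are $O(\epsilon_d^{-3/2})$ such iterations. The last statement follows from Lemma 3.2 and Theorem 3.5. □

## 7 Conclusions

At singular zeros, the order of regularization decides whether the tensor-Newton method benefits from its second derivatives. The method must allow steps of length $\|r\|^{1/2}$, which may be needed to reach a zero. It must exclude steps of length $\|r\|^{1/3}$, for which the Taylor error is as large as the residual. These two requirements give the interval $4<q<6$. Within it, every admissible step gives superlinear convergence at every 2-regular zero, and outside it this guarantee is lost. Multiplying a cubic regularization term by $\|r(x_k)\|^a$, with $\frac12<a<1$, gives the same guarantee while preserving the $O(\epsilon^{-3/2})$ bound.

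Our local results concern zero-residual solutions only. For non-isolated zeros, we have shown that the exponent in Theorem 3.5 is optimal as a uniform one-step bound when $p=\nu=2$ and $a=0$. We do not know whether a single run can attain it asymptotically.
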